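\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cost}{cost}

\title{A small-gain theorem for $k$-contraction in which\\ each subsystem is tested alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To a nonlinear system with inputs and outputs, and without direct feedthrough, we attach an index. It is the worst growth rate of $k$-dimensional volumes that occurs when the system's variational equation is closed on a linear time-varying load of prescribed gain and decay rate. We prove that this index is subadditive under interconnections that respect the prescribed gains. The result is a small-gain theorem for $k$-contraction, for every $k$ and any number of subsystems, with one number per subsystem and no condition on Kronecker sums. No Lyapunov function is assumed, and passivity may be used in place of gain. In the gain setting the bound is exact for every minimal linear time-invariant system, of any order, against time-varying partners with a given positive bound on their index. One example recovers the exact $2$-contraction threshold of a known multistable loop. Another shows that the index can certify $2$-contraction when the compound Riccati inequality has no solution.
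\end{abstract}

\section{Introduction}
Contraction analysis draws global conclusions about a nonlinear system from its variational equation \cite{LS}. A contracting system has at most one equilibrium, so multistable models need a weaker notion. Smith \cite{Smith} and Muldowney \cite{Mul} showed that contraction of areas already excludes periodic orbits and, together with the closing lemma, forces convergence to equilibria; see also \cite{LM}. Contraction of $k$-dimensional volumes is now called $k$-contraction \cite{WKM}. For a closed system on a compact set it is characterized by Riemannian metrics \cite{MP}.

For interconnected systems one would like to have the analogue of the small-gain and dissipativity theorems \cite{Zames,Willems}. Those theorems have two strengths. Each subsystem is examined without any knowledge of the others, and the resulting condition is necessary when the partner is known only through its gain; see \cite{KvdS} for converse statements.

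Angeli, Martini, Innocenti and Tesi \cite{AMIT} gave a small-gain theorem for $2$-contraction of two systems in feedback. They split the second compound equation into three parts, governed by $J_{11}^{[2]}$, $J_{22}^{[2]}$ and the Kronecker sum $J_{11}\oplus J_{22}$. The third part involves both subsystems at once. They proposed large networks and general $k$ as further problems. Their extension to networks \cite{AMIT2} has a Kronecker sum for every pair of subsystems. The criterion of Ofir, Bullo and Margaliot \cite{OBM} separates the subsystems by estimating each block through matrix measures and norms. For general $k$ there are sufficient conditions for cascades \cite{OMLS} and for memoryless feedback \cite{OOM,OSM}. Storage functions have also been combined to prove dominance \cite{FS} and to bound the entropy of networks \cite{MPPF}. All of these are sufficient conditions that start from a certificate of a prescribed form.

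This paper starts from a test instead. Fix a decay rate $a$ and a gain level $\gamma$. Close the variational equation of a subsystem $\Sigma$ on an arbitrary linear \emph{load} that has decay rate $a$ and gain at most $1/\gamma$ at that rate. Write the worst growth rate of $k$-volumes as $h_k(\Sigma)-ka$. Any criterion that accepts all such loads as partners must allow for this much growth. Our main result is that nothing more has to be allowed for. If the levels $\gamma_i$ meet the usual small-gain condition, then $k$-volumes in a network of $\Sigma_1,\dots,\Sigma_N$ grow at a rate of at most
\begin{equation}\label{intro}
h_k(\Sigma_1)+\dots+h_k(\Sigma_N)-ka .
\end{equation}
The subsystems need not have gain $\gamma_i$, and need not be stable. The classical theorem corresponds to the case in which all the indices vanish. We also prove a converse. For every bounded, uniformly controllable and observable linear system $\Sigma_1$, and every positive bound on $h_k(\Sigma_2)$, the rate (\ref{intro}) is approached by suitable time-varying partners $\Sigma_2$.

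The difficulty is that no subsystem needs to be a load for the others, so the individual tests say nothing directly about the network. Nor can one add up constant quadratic storage functions, since these do not always attain the index (Section~\ref{ex:nometric}). We construct a $k\times k$ storage matrix along each family of $k$ solutions. It solves a determinant minimization problem whose Lagrange multipliers define a load with amplifiers. The amplifiers are then removed using the multilinearity of compound matrices.

Section 2 defines the index and shows how to bound it. Section 3 states the results for linear time-varying systems, and Section 4 those for nonlinear networks. Section 5 contains examples and Section 6 concludes. The theorems are proved in the Appendix.

\section{Problem formulation and preliminary results}
Norms are Euclidean, $r^+=\max(r,0)$, and inequalities between symmetric matrices are in the semidefinite order. The multiplicative compound $\Phi^{(k)}$ is the matrix of $k\times k$ minors of $\Phi$. It satisfies $(\Phi\Psi)^{(k)}=\Phi^{(k)}\Psi^{(k)}$, and $\|\Phi^{(k)}\|$ is the product of the $k$ largest singular values of $\Phi$. If $X$ has $k$ columns, then $|X^{(k)}|^2=\det X^TX$.

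For a linear system with transition matrix $\Phi(t,s)$, let $\lambda_k$ be the infimum of the numbers $\lambda$ such that $\log\|\Phi(t,s)^{(k)}\|-\lambda(t-s)$ is bounded above on $0\le s\le t$. The system is \emph{$k$-contracting} if $\lambda_k<0$.

Consider first an open linear system with piecewise continuous coefficients,
\begin{equation}\label{sys}
\Sigma:\qquad \dot x=A(t)x+B(t)u,\qquad y=C(t)x .
\end{equation}
We fix a rate $a\in\mathbb R$ and a \emph{supply}
\begin{equation}\label{supply}
w(u,y)=u^TRu+2u^TSy-y^TQy,\qquad R=R^T,\quad Q=Q^T\ge0 .
\end{equation}
The main case is the \emph{gain supply} $w_\gamma=\gamma^2|u|^2-|y|^2$ with $\gamma>0$. Passivity corresponds to $w=2u^Ty$. For matrices we write $w(U,Y)=U^TRU+U^TSY+Y^TS^TU-Y^TQY$.

\begin{defn}
A \emph{load} is a system $\dot z=F(t)z+G(t)y$, $u=K(t)z+D(t)y$, of any finite order and with piecewise continuous coefficients, such that
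\begin{equation}\label{load}
2z^T(Fz+Gy)+2a|z|^2+w(Kz+Dy,y)\le0\qquad\text{for all }t,z,y .
\end{equation}
\end{defn}
Decoupled modes $\dot z=-az$ can be appended to any load, so we may assume that its order is at least $k$.

\begin{defn}\label{def:index}
Let $\Phi$ be the transition matrix of $\Sigma$ closed on a load. Set
\[
H_k(\Sigma;s,t)=ka(t-s)+\sup_{\text{loads}}\log\|\Phi(t,s)^{(k)}\| .
\]
The \emph{index} $h_k(\Sigma)$ is the infimum of the numbers $h$ such that $H_k(\Sigma;s,t)-h(t-s)$ is bounded above on $0\le s\le t$. It is $+\infty$ if there is no such number.
\end{defn}
Appending decoupled modes shows that $0\le H_k\le H_{k+1}$. Submultiplicativity of norms gives $H_k(\Sigma;r,t)\le H_k(\Sigma;r,s)+H_k(\Sigma;s,t)$. A constant change of the coordinates $x$ alters $H_k$ by a bounded amount. So does multiplying $w$ by a positive constant, since this only rescales $z$. Neither operation changes $h_k$.

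Replacing $A,F$ by $A+aI,F+aI$ reduces the rate to zero, and \emph{all proofs are written for $a=0$}. Accordingly, a \emph{$k$-frame} of $\Sigma$ is a triple $(X,U,Y)$ of matrix functions with $k$ columns, with $U$ piecewise continuous, such that
\[
\dot X=(A+aI)X+BU,\qquad Y=CX .
\]
Our first proposition eliminates the load from Definition~\ref{def:index}. Its proof is a state-space form of time-varying Nevanlinna--Pick interpolation; compare \cite{BGK}.

\begin{prop}\label{p:oc}
We have
\[
H_k(\Sigma;s,t)=\sup\ \frac12\log\frac{\det(X^TX+Z)(t)}{\det(X^TX+Z)(s)},
\]
where the supremum is over $k$-frames and over solutions of $\dot Z=-w(U,Y)$ that are positive definite on $[s,t]$.
\end{prop}
\begin{proof}
Given a load, start $k$ closed-loop solutions at the $k$ leading right singular vectors of $\Phi(t,s)$. Collect their components $x$ and $z$ in matrices $X$ and $\Xi$. Then
\begin{equation}\label{extremal}
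(X^TX+\Xi^T\Xi)(s)=I,\qquad \det(X^TX+\Xi^T\Xi)(t)=\|\Phi(t,s)^{(k)}\|^2,\qquad \tfrac{d}{dt}\,\Xi^T\Xi\le-w(U,Y).
\end{equation}
The choice $Z(s)=\Xi^T\Xi(s)+\delta I$ gives $Z\ge\Xi^T\Xi+\delta I$ on $[s,t]$. Letting $\delta\to0$ proves the inequality $\le$.

Conversely, given a frame and $Z$, put $\Xi=Z^{1/2}$, $\hat Y=Y\Xi^{-1}$ and
\begin{equation}\label{interp}
K=U\Xi^{-1},\qquad D=0,\qquad G=\hat Y^TQ-K^TS,\qquad F=\dot\Xi\,\Xi^{-1}-G\hat Y .
\end{equation}
Then $\dot\Xi=F\Xi+GY$ and $U=K\Xi$. With $v=y-\hat Yz$ we have $w(Kz,y)=w(Kz,\hat Yz)-2z^TGv-v^TQv$. Therefore
\begin{equation}\label{ident}
2z^T(Fz+Gy)+w(Kz,y)=z^T\Xi^{-1}\big(\dot Z+w(U,Y)\big)\Xi^{-1}z-v^TQv .
\end{equation}
The right side is nonpositive, so (\ref{interp}) is a load. The columns of $[X^T,\Xi^T]^T$ solve the closed loop and have Gram matrix $X^TX+Z$. This proves the inequality $\ge$.
\end{proof}

The next two propositions give upper bounds on the index from the data of $\Sigma$ alone. The first is a standard volume estimate. For memoryless loads and constant $P$ it is the argument behind the compound Riccati inequality of \cite{OOM}.

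\begin{prop}\label{p:metric}
Let $P(t)$ be symmetric and $\mathcal C^1$, with $\beta^{-1}I\le P\le\beta I$. Let $\Delta(t)$ be symmetric and piecewise continuous, and suppose that for all $t,x,u$
\[
x^T\dot Px+2x^TP\big((A+aI)x+Bu\big)\le w(u,Cx)+2x^T\Delta x .
\]
If $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $P^{-1}\Delta$, then
\[
H_k(\Sigma;s,t)\le k\log\beta+\int_s^t\sum_{j\le\min(k,n)}\mu_j^+ .
\]
For the gain supply one may take $\Delta=\frac12(\dot P+A^TP+PA+2aP+C^TC+\gamma^{-2}PBB^TP)$.
\end{prop}
\begin{proof}
With $X,Z$ as in Proposition~\ref{p:oc}, let $W=X^TPX+Z$. Then $\dot W\le2X^T\Delta X$, so
\[
\tfrac12\tfrac{d}{dt}\log\det W\le\tr\big(\Pi P^{-1/2}\Delta P^{-1/2}\big),\qquad \Pi=P^{1/2}XW^{-1}X^TP^{1/2}.
\]
Since $0\le\Pi\le I$ and $\Pi$ has rank at most $k$, the trace is at most $\sum_{j\le\min(k,n)}\mu_j^+$. Finally, $W$ lies between $\beta^{-1}$ and $\beta$ times $X^TX+Z$. The formula for $\Delta$ follows by completing the square in $u$.
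\end{proof}
In particular, a system that is dissipative at rate $a$ in the usual sense, so that $\Delta=0$ is allowed, has index zero.

For $k=2$, the three-part splitting of \cite{AMIT} can be applied to the pair formed by $\Sigma$ and a load. The load then drops out. For a skew-symmetric matrix $\Omega$, let $\vec\Omega$ list its entries above the diagonal. The second additive compound is defined by $A^{[2]}\vec\Omega=\overrightarrow{A\Omega+\Omega A^T}$.

\begin{prop}\label{p:lmi}
Let $w=w_\gamma$ and $h\ge0$. Suppose that constant matrices $P_1,P_2>0$ satisfy
\begin{align*}
2x^TP_1\big((A+(a-h)I)x+Bu\big)&\le\gamma^2|u|^2-|Cx|^2,\\
2\vec\Omega^TP_2\Big((A^{[2]}+(2a-h)I)\vec\Omega+\overrightarrow{B\Upsilon-\Upsilon^TB^T}\Big)&\le\gamma^2\tr(\Upsilon P_1\Upsilon^T)-\tr(C\Omega P_1\Omega^TC^T)
\end{align*}
for all $t$, all vectors $x,u$, all matrices $\Upsilon$ and all skew-symmetric $\Omega$. Then $h_2(\Sigma)\le h$.
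\end{prop}
\begin{proof}
For a $2$-frame with $X=[x_1,x_2]$ and $U=[u_1,u_2]$, set $\Omega=x_1x_2^T-x_2x_1^T$ and $\Upsilon=u_1x_2^T-u_2x_1^T$. Then $\dot\Omega=A\Omega+\Omega A^T+B\Upsilon-\Upsilon^TB^T$. The adjugate is linear on $2\times2$ matrices, and the right side of the second inequality equals $\tr\big(\adj(w(U,Y))\,X^TP_1X\big)$. Hence
\[
V=\vec\Omega^TP_2\vec\Omega+\tr\big(\adj(Z)\,X^TP_1X\big)+\det Z
\]
satisfies $\dot V\le2hV$ when $Z>0$ and $\dot Z=-w(U,Y)$. If $P_1$ and $P_2$ are identity matrices, then $V=\det(X^TX+Z)$. In general the two agree up to constant factors, so Proposition~\ref{p:oc} applies.
\end{proof}
For fixed $h$ these are Linear Matrix Inequalities in $(P_1,P_2)$. If $(A,B,C)$ ranges over a polytope, it suffices to check them at the vertices.

\section{Small-gain theorems for linear time-varying systems}
We first characterize the index by a storage property, in the spirit of \cite{Willems}. The storage is a $k\times k$ matrix attached to a frame. It may be topped up, at a price.

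\begin{defn}
A \emph{path} on $[s,t]$ is a piecewise $\mathcal C^1$ function $P$ whose values and one-sided limits are positive definite $k\times k$ matrices, and whose finitely many jumps satisfy $P(\tau^+)\ge P(\tau^-)$. Jumps at the endpoints are allowed, so a path includes positive definite values $P(s^-)$ and $P(t^+)$. Its cost is
\[
\cost(P)=\frac12\sum_{\tau}\log\frac{\det P(\tau^+)}{\det P(\tau^-)} .
\]
\end{defn}

\begin{thm}\label{t:storage}
Let $\theta\ge0$. Then $H_k(\Sigma;s,t)\le\theta$ if and only if, for every $k$-frame on $[s,t]$ and every $\delta>0$, there is a path $P$ such that $\dot P=w(U,Y)$ between jumps and
\begin{equation}\label{storage}
P(s^-)=X(s)^TX(s)+\delta I,\qquad P(t^+)\ge X(t)^TX(t),\qquad \cost(P)\le\theta+\delta .
\end{equation}
\end{thm}
\noindent\emph{Proof.} See the Appendix.
\medskip

Now take systems $\Sigma_1,\dots,\Sigma_N$ of the form (\ref{sys}), with supplies $w_1,\dots,w_N$ of the form (\ref{supply}) and a common rate $a$. Stack their inputs and outputs in $u$ and $y$, and connect them through
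\begin{equation}\label{net}
u=E_1(t)y+E_2(t)u_0,\qquad y_0=E_3(t)y ,
\end{equation}
with piecewise continuous matrices $E_j$. The network $\Sigma_0$, with input $u_0$ and output $y_0$, is again of the form (\ref{sys}). Give it a supply $w_0$ of the form (\ref{supply}). A closed network has no external signals, and $w_0=0$. The following is our main result.

\begin{thm}\label{t:main}
Suppose that (\ref{net}) implies $\sum_{i=1}^Nw_i(u_i,y_i)\le w_0(u_0,y_0)$ for all $t,y,u_0$. Then, for every $k\ge1$ and all $s\le t$,
\begin{equation}\label{main}
H_k(\Sigma_0;s,t)\le\sum_{i=1}^NH_k(\Sigma_i;s,t).
\end{equation}
In particular, a closed network of order at least $k$ satisfies $\lambda_k\le\sum_ih_k(\Sigma_i)-ka$. It is $k$-contracting if
\begin{equation}\label{sg}
h_k(\Sigma_1)+\dots+h_k(\Sigma_N)<ka .
\end{equation}
\end{thm}
\noindent\emph{Proof.} See the Appendix.
\medskip

For a loop $u_1=y_2$, $u_2=y_1$, the hypothesis holds with $w_1=w_\gamma$ and $w_2=\gamma^2w_{1/\gamma}$. So the two indices are computed at levels whose product is one. Inequality (\ref{main}) has no additive constant and covers open networks, so it can be applied repeatedly in a hierarchy.

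\begin{rem}
For gain supplies, $H_k$ is the smallest quantity with which such a theorem can hold. Suppose that another quantity $H_k'$ vanishes on loads, and that $\log\|\Phi(t,s)^{(k)}\|+ka(t-s)\le H_k'(\Sigma_1;s,t)+H_k'(\Sigma_2;s,t)$ for every loop. Letting $\Sigma_2$ range over the loads (\ref{interp}) gives $H_k'\ge H_k$.
\end{rem}

The sum in (\ref{sg}) cannot be improved either, for any given minimal subsystem.

\begin{thm}\label{t:conv}
Let $\Sigma$ have bounded coefficients. Suppose that, for some $d>0$, its controllability and observability Gramians over intervals of length $d$ are uniformly positive definite. Compute $h_k(\Sigma)$ with the supply $w_\gamma$. Then, for every $k\ge1$ and $\eta>0$,
\[
\sup_{\Sigma'}\ \lambda_k(\text{loop of }\Sigma\text{ and }\Sigma')=h_k(\Sigma)+\eta-ka ,
\]
where $\Sigma'$ ranges over the systems (\ref{sys}) of order at least $k$ with $h_k(\Sigma')\le\eta$ for the supply $w_{1/\gamma}$. Partners of order $k$ suffice. If $\Sigma$ is time-invariant and minimal, periodic partners suffice.
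\end{thm}
\noindent\emph{Proof.} See the Appendix.
\medskip

Thus all these loops are $k$-contracting with a common rate if and only if $h_k(\Sigma)+\eta<ka$.

\section{Modular $k$-contraction of nonlinear systems}
Consider the $\mathcal C^1$ subsystems and interconnection
\begin{equation}\label{nl}
\Sigma_i:\quad\dot x_i=f_i(x_i,u_i),\quad y_i=g_i(x_i);\qquad\qquad u_i=\psi_i(y_1,\dots,y_N).
\end{equation}
Each subsystem is given an operating region $\mathcal X_i\times\mathcal U_i$. Along a trajectory with continuous input, its variational equation is a system (\ref{sys}) with $A=\partial f_i/\partial x_i$, $B=\partial f_i/\partial u_i$ and $C=\partial g_i/\partial x_i$.

\begin{defn}
The index $h_k(\Sigma_i)$ is the infimum of the numbers $h$ for which there is a constant $c$ with the following property. For every $T$ and every trajectory on $[0,T]$ in $\mathcal X_i\times\mathcal U_i$, the variational system satisfies $H_k(\,\cdot\,;0,T)\le c+hT$.
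\end{defn}
This number depends only on $f_i$, $g_i$, the operating region, $a$ and $w_i$. Propositions~\ref{p:metric} and~\ref{p:lmi} bound it when their hypotheses hold throughout the region. State-dependent metrics $P(x_i)$ are allowed in Proposition~\ref{p:metric}, because $\dot P$ is then a function of $(x_i,u_i)$.

Let $\varphi_t$ be the flow of (\ref{nl}). Let $\mathcal X$ be a forward invariant set on which $x_i\in\mathcal X_i$ and $u_i\in\mathcal U_i$ for all $i$.

\begin{thm}\label{t:nl}
Assume that one of the following holds on $\mathcal X$.
\begin{enumerate}
\item[(a)] There are constants $d_i>0$ such that $\sum_id_iw_i\big(\sum_j\frac{\partial\psi_i}{\partial y_j}v_j,\,v_i\big)\le0$ for all $v_1,\dots,v_N$.
\item[(b)] The supplies are $w_{\gamma_i}$, we have $\|\partial\psi_i/\partial y_j\|\le\ell_{ij}$, and the matrix $\mathcal G=[\gamma_i\ell_{ij}]$ either has spectral radius less than one, or is irreducible with spectral radius one.
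\end{enumerate}
Let $k$ be at most the order of the network. Then for every $\lambda>\sum_ih_k(\Sigma_i)-ka$ there is $c$ such that
\begin{equation}\label{decay}
\|D\varphi_t(x)^{(k)}\|\le c\,e^{\lambda t}\qquad(x\in\mathcal X,\ t\ge0).
\end{equation}
So (\ref{sg}) implies $k$-contraction, uniformly on $\mathcal X$.

If (\ref{sg}) holds for $k=2$ and $\mathcal X$ is convex, then $\mathcal X$ contains no nonconstant periodic orbit. If, in addition, $\mathcal X$ is compact and $\varphi_t$ maps it into its interior for $t>0$, then every solution in $\mathcal X$ approaches the set of equilibria.
\end{thm}
\noindent\emph{Proof.} See the Appendix.

\begin{rem}\label{r:conv}
Theorem~\ref{t:conv} transfers to a nonlinear subsystem along any trajectory $(\bar x,\bar u,\bar y)$ whose variational system meets its hypotheses. Suppose that this variational system has index greater than $ka-\eta$, with $\eta>0$. Then a partner $\dot z=Fz+G(y-\bar y)$, $u=\bar u+Kz$ of index at most $\eta$ destroys $k$-contraction along the solution $(\bar x,0)$. This partner is time-varying. The converse therefore concerns volume growth, and does not assert that an autonomous loop oscillates.
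\end{rem}

\begin{rem}
When both subsystems are known exactly, a test that examines them jointly, such as that of \cite{AMIT}, may succeed where (\ref{sg}) fails. Condition (\ref{sg}) remains valid when a subsystem is replaced by any other whose index is no larger.
\end{rem}

\section{Examples of application}
\subsection{The exact threshold of a multistable loop}
The first example of \cite{AMIT} is the system
\begin{equation}\label{ex1}
\dot x_1=x_2,\quad\dot x_2=-2x_2+x_3+u,\quad\dot x_3=-x_3+x_4,\quad\dot x_4=-\kappa x_1-x_4,\quad y=x_1,
\end{equation}
with $\kappa>0$, closed by $u=\arctan(2y)-y$. The slope of this feedback lies in $(-1,1]$. The modular test of \cite{AMIT} works up to $\kappa=0.755$, while a numerical test on the full $6\times6$ compound reaches $\kappa=1$.

We compute the index of (\ref{ex1}) for $a=\gamma=1$. Put $q=s+1$, $r=\kappa^{1/4}$ and $\sigma=\sqrt{2+2\sqrt\kappa}$. With $u=y+v$, the transfer function from $v$ to $y$ is
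\[
\frac{q^2}{q^4-2q^2+\kappa}=\frac1{2\sigma}\left(\frac{q}{q^2-\sigma q+r^2}-\frac{q}{q^2+\sigma q+r^2}\right).
\]
So the system is minimal, and in suitable coordinates
\[
A+I+BC=\diag\left(\begin{bmatrix}\sigma&r\\-r&0\end{bmatrix},\begin{bmatrix}-\sigma&r\\-r&0\end{bmatrix}\right),\qquad
B=\frac{[1,0,1,0]^T}{\sqrt{2\sigma}},\qquad C=\frac{[1,0,-1,0]}{\sqrt{2\sigma}} .
\]
For $P=I$, the matrix $\Delta$ of Proposition~\ref{p:metric} is the symmetric part of $A+I+BC$ plus $\frac12(B-C^T)(B-C^T)^T$. This equals $\diag(\sigma,0,\sigma^{-1}-\sigma,0)$, so $h_2\le\sigma$. The load $u=y$ produces two eigenvalues with sum $\sigma-2$. Hence
\[
h_2=\sqrt{2+2\sqrt\kappa}.
\]
Theorem~\ref{t:nl} gives $2$-contraction for all $\kappa<1$. For $\kappa\ge1$ the property fails at the origin, where the slope of the feedback is one.

The feedback may also be replaced by any nonlinear dynamical system of the form (\ref{nl}), of any order, whose index is less than $2-\sigma$. By Theorem~\ref{t:conv}, this margin cannot be enlarged if time-varying partners are admitted.

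\subsection{A bistable subsystem}
The nonlinear block of the same example is
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1+\arctan(2x_1)-2x_2+u,\qquad y=x_1,
\]
with operating region $\mathbb R^2\times\mathbb R$. Let $0\le a\le1$, $\rho=\sqrt{2+1/\gamma}$ and $p=2/(1+4x_1^2)\in(0,2]$. Write the variational equation in the coordinates $\sqrt{\rho\gamma}\,\big(\delta x_1,(\delta x_1+\delta x_2)/\rho\big)$. With $P=I$, the eigenvalues of $\Delta$ are
\[
a-1+\frac{\gamma^{-1}\pm(\rho^2+p)}{2\rho}.
\]
The smaller one is negative, and the larger one is at most $a-1+\rho$. At the origin, the load $u=y/\gamma$ produces the eigenvalue $\rho-1$. Therefore $h_k=a-1+\sqrt{2+1/\gamma}$ for every $k$.

A network that contains this block and satisfies condition (b) is thus $2$-contracting whenever the other indices sum to less than $1+a-\sqrt{2+1/\gamma}$. By Remark~\ref{r:conv}, this margin, when positive, is sharp for time-varying partners.

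\subsection{A subsystem with no Riccati certificate}\label{ex:nometric}
Take $\gamma=1$, $a=20$ and
\[
\dot x_1=-\tfrac14x_1+10x_2,\qquad\dot x_2=-10x_1-\tfrac14x_2+u,\qquad\dot x_3=-\tfrac12x_3,\qquad y=x_1 .
\]
Apply Proposition~\ref{p:metric} twice to the $(x_1,x_2)$ part. The choice $P=I$ gives $h_1\le a+\frac14$. The choice $P=\diag(4,\frac14)$ gives $\mu_{1,2}=a-\frac18\pm\frac{75}4>0$, so $h_2\le2a-\frac14$. The state $x_3$ remains decoupled under every load. The whole system therefore has
\[
h_2\le\max\big\{2a-\tfrac14,\ (a+\tfrac14)+(a-\tfrac12)\big\}=2a-\tfrac14 .
\]
Its loop with any system of index less than $\frac14$ is $2$-contracting.

No constant metric on $\mathbb R^3$ yields $h_2<2a$ through Proposition~\ref{p:metric}. Let $\nu_1\ge\nu_2\ge\nu_3$ be the eigenvalues of $\frac12P^{-1}(A^TP+PA+C^TC+PBB^TP)$. Such a metric would satisfy $\nu_1+\nu_2<0$, which is the strict second compound Riccati inequality of \cite[Remark 2]{OOM}.

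Suppose that this holds, and use the rate $b=-\nu_2>0$ in place of $a$. Proposition~\ref{p:metric} gives $h_2\le h_3\le\nu_1+b<2b$. The load $u=0$ gives $h_3\ge3b+\tr A=3b-1$, so $b<1$. Then
\[
\dot z=-11z+\sqrt{20}\,y,\qquad u=y-\sqrt{20}\,z
\]
is a load at rate $b$, because it satisfies (\ref{load}) with equality at rate $1$. Apart from the mode $x_3$, the closed loop has characteristic polynomial $s^3+11.5\,s^2+95.5625\,s+1190.6875$. By Routh's test, two of its roots have positive real part. This gives $h_2>2b$, a contradiction.

\section{Conclusions}
The worst growth of $k$-volumes that a subsystem shows against dissipative loads is subadditive under dissipative interconnection. This gives a condition for $k$-contraction of nonlinear networks in which every subsystem is examined alone, by any available method. For minimal linear subsystems and gain supplies, the condition is necessary against time-varying partners with a given positive bound on their index.

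Two questions remain open. Propositions~\ref{p:metric} and~\ref{p:lmi} give only upper bounds, and we have no efficient method for the exact index in general. It would also be useful to know when the partner in Theorem~\ref{t:conv} can be taken time-invariant.

\section*{Appendix}
Throughout, $a=0$. When a single interval is involved, we call it $[0,T]$.

\subsection*{Two lemmas}
The first lemma extends Proposition~\ref{p:oc} to loads whose state is amplified from time to time.

\begin{lem}\label{l:amp}
Let $(X,U,Y)$ be a $k$-frame, and let $Z$ be a path with $\dot Z=-w(U,Y)$ between jumps. Then
\[
\frac12\log\frac{\det(X^TX+Z)(T^+)}{\det(X^TX+Z)(0^-)}\le H_k(\Sigma;0,T)+\cost(Z).
\]
\end{lem}
\begin{proof}
Put $\Xi=Z^{1/2}$, and use the load (\ref{interp}) between jumps. At a jump time $\tau$, reset its state by $z\mapsto\Theta_\tau z$, where $\Theta_\tau=\Xi(\tau^+)\Xi(\tau^-)^{-1}$. Since $Z(\tau^+)\ge Z(\tau^-)$, the singular values of $\Theta_\tau$ are at least one. Their product over all jumps is $e^{\cost(Z)}$.

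Let $\Psi$ be the transition matrix from $0^-$ to $T^+$ of the closed loop with these resets. It is a product of ordinary transition matrices and of the factors $\diag(I,\Theta_\tau)$. It carries $[X^T,\Xi^T]^T(0^-)$ to $[X^T,\Xi^T]^T(T^+)$. So the left side of the claim is at most $\log\|\Psi^{(k)}\|$.

Write a singular value decomposition of each $\Theta_\tau$. Keep the orthogonal factors and the ordinary transition matrices fixed, and regard all the singular values as independent real variables. The compound of a diagonal matrix is affine in each diagonal entry. By multiplicativity, $\Psi^{(k)}$ is affine in each of these variables. For an affine matrix function $\phi$ and $\sigma\ge1$,
\[
\phi(\sigma)=\tfrac{\sigma+1}2\,\phi(1)-\tfrac{\sigma-1}2\,\phi(-1),\qquad\text{so}\qquad\|\phi(\sigma)\|\le\sigma\max_\pm\|\phi(\pm1)\| .
\]
Applying this to one variable after another gives
\[
\|\Psi^{(k)}\|\le e^{\cost(Z)}\,\|\tilde\Psi^{(k)}\|,
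\]
where $\tilde\Psi$ is obtained by replacing every singular value with a suitable sign. All the resets in $\tilde\Psi$ are orthogonal.

Let $O(t)$ be the ordered product of these orthogonal resets up to time $t$. The variable $O(t)^Tz$ has no resets. It obeys the system with matrices $(O^TFO,\,O^TG,\,KO,\,0)$, which is a load. If $\Phi$ is the transition matrix of $\Sigma$ closed on this load, then $\tilde\Psi=\diag(I,O(T^+))\,\Phi(T,0)$. Hence $\log\|\tilde\Psi^{(k)}\|\le H_k(\Sigma;0,T)$.
\end{proof}

\begin{lem}\label{l:sum}
Let $P_1,\dots,P_N$ be paths, and let $Z\ge0$ be continuous and piecewise $\mathcal C^1$. Suppose that $\Pi=Z+\sum_iP_i$ satisfies $\dot\Pi\le0$ between jumps. Then
\[
\frac12\log\frac{\det\Pi(T^+)}{\det\Pi(0^-)}\le\sum_i\cost(P_i).
\]
\end{lem}
\begin{proof}
Between jumps, $\det\Pi$ does not increase. Treat simultaneous jumps one at a time. Suppose that $P_i$ jumps by $D\ge0$. Just before the jump $\Pi\ge P_i>0$, so
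\[
\frac{\det(\Pi+D)}{\det\Pi}=\det(I+D^{1/2}\Pi^{-1}D^{1/2})\le\det(I+D^{1/2}P_i^{-1}D^{1/2})=\frac{\det(P_i+D)}{\det P_i}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{t:storage}}
Suppose first that the paths exist. Given a load, take solutions as in (\ref{extremal}) and a path $P$ for the resulting frame. Apply Lemma~\ref{l:sum} to $\Pi=\Xi^T\Xi+P$. Here $\Pi(0^-)=(1+\delta)I$ and $\det\Pi(T^+)\ge\|\Phi(T,0)^{(k)}\|^2$. Letting $\delta\to0$ gives $\log\|\Phi(T,0)^{(k)}\|\le\theta$.

For the converse, let $H_k(\Sigma;0,T)\le\theta$, and fix a frame and $\delta>0$.

\medskip\noindent\emph{Step 1: the cheapest storage on a grid.}
Let $e(t)=\int_0^tw(U,Y)$. Choose $0=t_0<\dots<t_m=T$ such that
\begin{equation}\label{mesh}
\|e(t)-e(t_j)\|<\delta\qquad\text{for }t\in[t_j,t_{j+1}] .
\end{equation}
The unknowns are symmetric $k\times k$ matrices $M_0,\dots,M_m$. Put
\[
L_0=X(0)^TX(0),\qquad L_{j+1}=M_j+e(t_{j+1})-e(t_j),\qquad D=M_m-X(T)^TX(T),
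\]
and write $\tilde L_j=L_j+\delta I$ and $\tilde M_j=M_j+\delta I$. The constraints are
\begin{equation}\label{constr}
M_j\ge L_j\quad(0\le j\le m),\qquad L_j\ge0\quad(1\le j\le m),\qquad D\ge0 .
\end{equation}
A feasible point defines a function $P$ by $P(0^-)=\tilde L_0$, $P(T^+)=\tilde M_m$ and
\[
P(t)=\tilde M_j+e(t)-e(t_j)\qquad\text{on }[t_j,t_{j+1}) .
\]
By (\ref{mesh}) and (\ref{constr}), this is a path that jumps from $\tilde L_j$ to $\tilde M_j$ at $t_j$. It has the required derivative and satisfies the first two conditions in (\ref{storage}). Its cost is $J/2$, where
\[
J=\sum_{j=0}^mJ_j,\qquad J_j=\log\det\tilde M_j-\log\det\tilde L_j\ge0 .
\]

Fix $0<\varepsilon<1/k$, and minimize $J-\varepsilon\log\det\tilde M_m$ subject to (\ref{constr}). The constraints are linear matrix inequalities, and rapidly increasing multiples of $I$ satisfy them strictly. On the feasible set $\tilde M_j\le e^{J_j}\tilde L_j$. By induction, $\|\tilde M_j\|\le c\,e^J$ for all $j$, with a constant $c$ that does not depend on the unknowns. The objective is therefore at least $(1-\varepsilon k)J-\varepsilon k\log c$. Its sublevel sets are compact, so a minimizer exists. We fix one.

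\medskip\noindent\emph{Step 2: the multipliers.}
The objective is smooth near the feasible set, which is convex. So the minimizer also minimizes the linearized objective over that set. By semidefinite duality and strict feasibility, there are multipliers $\Gamma_j\ge0$ $(0\le j\le m)$, $\Lambda_j\ge0$ $(1\le j\le m)$ and $\Lambda\ge0$ for the three groups in (\ref{constr}). They satisfy
\begin{equation}\label{slack}
\Gamma_j(M_j-L_j)=0,\qquad\Lambda_jL_j=0,\qquad\Lambda D=0 .
\end{equation}
In terms of $V_j^-=\tilde L_j^{-1}-\Gamma_j$ and $V_j^+=\tilde M_j^{-1}-\Gamma_j$, stationarity with respect to $M_j$ reads
\begin{equation}\label{stat}
V_j^+=V_{j+1}^-+\Lambda_{j+1}\quad(j<m),\qquad V_m^+=\Lambda+\varepsilon\tilde M_m^{-1}.
\end{equation}
Moreover $V_j^-\ge V_j^+$, because $M_j\ge L_j$. Thus
\[
V_0^-\ge V_0^+\ge V_1^-\ge\dots\ge V_m^+>0 .
\]
Let $W_j^\pm=(V_j^\pm)^{-1}$. These matrices increase along the same list, and $W_j^+\ge\tilde M_j$.

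By (\ref{slack}), the matrix $\Omega_j=I-\Gamma_j\tilde L_j$ equals both $V_j^-\tilde L_j$ and $V_j^+\tilde M_j$. Hence $W_j^-=\tilde L_j\Omega_j^{-1}$ and $W_j^+=\tilde M_j\Omega_j^{-1}$. The transpose of the first relation in (\ref{slack}) gives $(M_j-L_j)\Omega_j=M_j-L_j$. It follows that
\begin{equation}\label{jumpW}
\log\frac{\det W_j^+}{\det W_j^-}=J_j,\qquad W_j^+-W_j^-=M_j-L_j .
\end{equation}
We may therefore define
\[
Z_j=W_j^+-M_j=W_j^--L_j\ \ge\ \delta I .
\]

\medskip\noindent\emph{Step 3: the multipliers define an amplified load.}
Set $Z(0^-)=Z_0$, $Z(T^+)=Z_m$, and $Z(t)=Z_j-e(t)+e(t_j)$ on $[t_j,t_{j+1})$. By (\ref{mesh}), the values and one-sided limits of $Z$ are positive definite. Between grid points, $\dot Z=-w(U,Y)$. At $t_{j+1}$,
\[
Z(t_{j+1}^-)=W_j^+-L_{j+1}\ \le\ W_{j+1}^--L_{j+1}=Z(t_{j+1}^+).
\]
So $Z$ is a path. By (\ref{slack}) and (\ref{stat}), $V_j^+L_{j+1}=V_{j+1}^-L_{j+1}$. Consequently $V_j^+Z(t_{j+1}^-)=V_{j+1}^-Z(t_{j+1}^+)$, and
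\[
\frac{\det Z(t_{j+1}^+)}{\det Z(t_{j+1}^-)}=\frac{\det W_{j+1}^-}{\det W_j^+} .
\]
Together with (\ref{jumpW}), this telescopes to
\begin{equation}\label{tele}
\log\frac{\det W_m^+}{\det W_0^-}=J+2\cost(Z).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
We have $(X^TX+Z)(0^-)=W_0^-$ and $(X^TX+Z)(T^+)=W_m^+-D$. By (\ref{slack}) and (\ref{stat}),
\[
V_m^+(W_m^+-D)=I-\varepsilon\tilde M_m^{-1}D .
\]
Since $0\le D\le\tilde M_m$, this matrix has determinant at least $(1-\varepsilon)^k$. Lemma~\ref{l:amp} and (\ref{tele}) now give
\[
\tfrac12J+\cost(Z)+\tfrac k2\log(1-\varepsilon)\le\theta+\cost(Z).
\]
The cost of $Z$ cancels. For small $\varepsilon$ we obtain $\cost(P)=J/2\le\theta+\delta$. \qed

\subsection*{Proof of Theorem \ref{t:main}}
We may assume that the right side of (\ref{main}) is finite. Close $\Sigma_0$ on a load, and take $k$ solutions as in (\ref{extremal}). They induce a frame $(X_i,U_i,Y_i)$ of each subsystem, and $X^TX=\sum_{i\ge1}X_i^TX_i$. Theorem~\ref{t:storage} provides paths $P_i$ for these frames, with $\cost(P_i)\le H_k(\Sigma_i;0,T)+\delta$. Put $\Pi=\Xi^T\Xi+\sum_iP_i$. Between jumps,
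\[
\dot\Pi\le-w_0(U_0,Y_0)+\sum_{i=1}^Nw_i(U_i,Y_i)\le0 .
\]
The last inequality is the hypothesis, applied to every linear combination of the $k$ solutions. Also, $\Pi(0^-)=(1+N\delta)I$ and $\det\Pi(T^+)\ge\|\Phi(T,0)^{(k)}\|^2$. Lemma~\ref{l:sum} gives
\[
\log\|\Phi(T,0)^{(k)}\|\le\sum_{i=1}^NH_k(\Sigma_i;0,T)+N\delta+\tfrac k2\log(1+N\delta).
\]
Let $\delta\to0$ and take the supremum over loads to obtain (\ref{main}).

A closed network is decoupled from its loads. Its own transition matrix therefore satisfies $\log\|\Phi(t,s)^{(k)}\|\le H_k(\Sigma_0;s,t)$, and the bound on $\lambda_k$ follows. \qed

\subsection*{Proof of Theorem \ref{t:conv}}
The inequality $\le$ is Theorem~\ref{t:main}. For the reverse inequality, rescale $u$ so that $\gamma=1$. By the hypotheses and Proposition~\ref{p:metric}, there is a constant $c\ge1$ with the following properties, for every starting time and every matrix $X_0$ of states.
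\begin{enumerate}
\item[(i)] In time $d$, the state $X_0$ can be reached from $0$, or driven to $0$, with both $\int U^TU$ and $\int Y^TY$ at most $cX_0^TX_0$.
\item[(ii)] The free motion from $X_0$ has $\int Y^TY\ge c^{-1}X_0^TX_0$ over time $d$, and $X^TX\le cX_0^TX_0$ after time $2d$.
\item[(iii)] $H_k(\Sigma;s,t)\le c(t-s)$.
\end{enumerate}
Take $\tau>4d$ with $e^{2\eta\tau/k}\ge2c^3$. Divide each window $[j\tau,(j+1)\tau]$ into five phases, of lengths $d,\ \tau-4d,\ d,\ d,\ d$. Let $\rho(t)=\eta\tau/(kd)$ in the fourth phase, and $\rho(t)=0$ elsewhere. On each window we construct a frame with $X=0$ at both ends, and a continuous $Z>0$ such that
\begin{equation}\label{Zrho}
\dot Z=Y^TY-U^TU+2\rho Z .
\end{equation}

Let $H^j$ be the value of $H_k(\Sigma;\cdot,\cdot)$ on the second phase. On that phase, use solutions $(X,\Xi)$ as in (\ref{extremal}), for a load that comes within $1$ of $H^j$. In the first phase, steer $X$ from $0$ to the required initial value, which has norm at most one. Fix $Z=(c+1)I$ at the end of the first phase. By (i), $I\le Z\le(2c+1)I$ throughout the first phase. In the second phase $Z-\Xi^T\Xi$ is nondecreasing and starts at or above $cI$. So $Z>0$ there, and the value $W$ of $X^TX+Z$ at the end of that phase satisfies
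\[
\tfrac12\log\det W\ge H^j-1 .
\]
In the third and fourth phases take $U=0$. By (ii), $Z\ge c^{-1}W$ at the end of the third. At the end of the fourth, $Z\ge c^{-1}e^{2\eta\tau/k}W$ and $X^TX\le cW$. In the fifth phase, drive $X$ to $0$ with $\int U^TU\le c^2W$. By the choice of $\tau$, we have $Z\ge(2c)^{-1}e^{2\eta\tau/k}W$ throughout this phase.

By (iii), $H^j\ge H_k(\Sigma;j\tau,(j+1)\tau)-4cd$. Hence the values of $Z$ at the two ends of the window satisfy
\begin{equation}\label{window}
\frac12\log\frac{\det Z_{\rm end}}{\det Z_{\rm start}}\ge H_k(\Sigma;j\tau,(j+1)\tau)+\eta\tau-c',
\end{equation}
where $c'$ depends only on $c$, $d$ and $k$.

On each window, define the partner $\Sigma'$, given by $\dot z=Fz+Gy$ and $u=Kz$, by applying (\ref{interp}) to this frame and this $Z$. It has order $k$. By (\ref{ident}) and (\ref{Zrho}),
\[
2z^T(Fz+Gy)\le|y|^2-|Kz|^2+2\rho|z|^2 .
\]
Proposition~\ref{p:metric}, with $P=I$ and $\Delta=\rho I$, gives $H_k(\Sigma';s,t)\le k\int_s^t\rho\le\eta(t-s)+\eta\tau$. So $h_k(\Sigma')\le\eta$.

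Over each window, the transition matrix of the loop maps the $k$-dimensional subspace $\{x=0\}$ onto itself by $Z_{\rm end}^{1/2}Z_{\rm start}^{-1/2}$. Multiply these maps, and use (\ref{window}) and the subadditivity of $H_k$ in time. For integers $0\le p<q$ this gives
\[
\log\|\Phi(q\tau,p\tau)^{(k)}\|\ge H_k(\Sigma;p\tau,q\tau)+(\eta-c'/\tau)(q-p)\tau .
\]
By (iii) and subadditivity, restricting $s$ and $t$ to multiples of $\tau$ does not change $h_k(\Sigma)$. Therefore $\lambda_k\ge h_k(\Sigma)+\eta-c'/\tau$, and we let $\tau\to\infty$. If $\Sigma$ is time-invariant, the same construction serves on every window, so $\Sigma'$ is periodic. \qed

\subsection*{Proof of Theorem \ref{t:nl}}
We first recall why (b) implies (a). By Perron--Frobenius theory there are positive vectors $p,q$ with $\mathcal Gq\le q$ and $\mathcal G^Tp\le p$. Set $d_i=p_i/q_i$. The Cauchy--Schwarz inequality gives
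\[
\sum_id_i\Big(\sum_j\mathcal G_{ij}|v_j|\Big)^2\le\sum_ip_i\sum_j\mathcal G_{ij}\frac{|v_j|^2}{q_j}\le\sum_jd_j|v_j|^2 ,
\]
which implies (a).

Along a solution in $\mathcal X$, the variational equation of (\ref{nl}) is a closed network (\ref{net}) of the variational systems of the $\Sigma_i$, with $E_1=\partial\psi/\partial y$. By (a), Theorem~\ref{t:main} applies with the supplies $d_iw_i$. The factor $d_i$ changes $H_k$ by at most $\frac k2|\log d_i|$. The constants in the definition of $h_k(\Sigma_i)$ do not depend on the trajectory, so (\ref{main}) gives (\ref{decay}).

The remaining statements follow by the classical argument of \cite{Smith,Mul,LM}, which we include for completeness. Choose $T>0$ with $\|(D\varphi_T)^{(2)}\|\le\frac14$ on $\mathcal X$. Suppose that the convex set $\mathcal X$ contains a nonconstant periodic orbit. The orbit bounds a Lipschitz disc in $\mathcal X$. The images of this disc under the iterates of $\varphi_T$ have the same boundary, and their areas tend to zero. By Stokes' theorem, every smooth compactly supported $1$-form then has integral zero over the orbit. This is false for a form that approximates $\dot x^Tdx$ along the orbit.

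For the last statement we use the closing lemma \cite{PR}: if a nonwandering point of a $\mathcal C^1$ vector field has a bounded forward orbit and is not an equilibrium, then it lies on a nonconstant periodic orbit of vector fields that are arbitrarily $\mathcal C^1$-close to the given one.

Under the additional assumptions, the flow $\tilde\varphi$ of any sufficiently close vector field satisfies $\|(D\tilde\varphi_T)^{(2)}\|\le\frac12$ on $\mathcal X$. It also satisfies $\tilde\varphi_t(\mathcal X)\subset\mathcal X$ for $t\in[T,2T]$, and hence for all $t\ge T$. A periodic orbit of $\tilde\varphi$ that meets $\mathcal X$ therefore lies in $\mathcal X$, and is constant by the preceding argument. So every nonwandering point in $\mathcal X$ is an equilibrium. In particular, so is every $\omega$-limit point of a solution in $\mathcal X$. \qed

\end{document}
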